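# A Short Convergence Proof for the Proximal Linearization-based Decentralized Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proximal Linearization-based Decentralized Method (PLDM) of Yang, Hu and Spanos addresses nonconvex multi-agent problems with coupled nonlinear constraints. Their main theorem asserts convergence to critical points, and its proof passes through eight propositions. This paper gives a direct proof in three short steps. When the two constraint residuals are read one iteration apart, the primal update itself bounds them. The usual multiplier-difference estimate, the lifted Lyapunov function and its subgradient bound are then unnecessary, and a weaker step-size condition suffices. One smoothness constant must be understood as the original proof uses it: an exact example shows that the theorem is false with its printed formula. We also derive $\epsilon$-criticality, rates under the Kurdyka-Łojasiewicz (KŁ) property, and convergence for constant step-sizes that the original condition excludes.

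**Index Terms:** decentralized optimization, nonconvex problems, nonlinear constraints, augmented Lagrangian, convergence analysis.

## I. Introduction

In power networks and multi-zone buildings, nonlinear physical laws tie together the decisions of many local controllers. Yang, Hu and Spanos [1] proposed PLDM for such systems. Each agent solves one convex quadratic problem per iteration, and multipliers enforce the constraints. The main result, [1, Theorem 1], is that the iterates approach the critical points of a relaxed problem. This paper simplifies its proof.

### A. Related Works

Convergence proofs for nonconvex multiplier methods typically show that the primal step lowers the augmented Lagrangian (AL) by more than the dual step raises it. We keep this principle. Earlier work falls into two groups according to the coupling constraints.

*(i) Linear coupling.* The principle is developed in [2], [3]. Hong [4] handles large proximal terms through an additional energy estimate, related to the monotonicity argument of He and Yuan [5]. Lin *et al.* [6] estimate residuals at intermediate states and bound the accumulated dual ascent.

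*(ii) Nonlinear coupling.* The closest predecessor of [1] is the framework of Bolte, Sabach and Teboulle [7]. It contains the adaptive penalty, the regularity assumption and the lifted Lyapunov function used in [1]. Gauss-Newton variants are studied in [8], [9]. The most compact argument of this type that we know is that of Liu *et al.* [9, Section 2]. It concerns a different primal step, and it also proves that the multipliers are bounded.

The proofs in [1], [7]–[9] rest on a multiplier-difference estimate, such as [1, Proposition 5] or [9, Lemma 2.8]. One subtracts stationarity relations at two different points, and then controls the changes in the objective gradient and in the constraint Jacobian.

We use instead the classical fact that, at a single point, the gradients of the AL and of the ordinary Lagrangian differ by a multiple of the transposed Jacobian applied to the residual. This fact is familiar from exact augmented Lagrangians [10]. It is also known that a gradient step on the AL acts with an extrapolated multiplier [11]. Our contribution is to arrange the PLDM iteration so that this one-point identity replaces the multiplier-difference estimate.

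### B. Our Contributions

- We give a self-contained proof of [1, Theorem 1], with step-sizes that may depend on the agent and the iteration, under a weaker step-size condition.
- We show that the printed formula for its smoothness constant has to be corrected.
- We deduce $\epsilon$-criticality, KŁ rates and a result for constant step-sizes. None of these is used in the main proof.

Section II states the problem and Section III recalls the method. Section IV contains the analysis, Section V gives the example, and Section VI concludes.

## II. The Problem and Main Notations

### A. Notations

Norms are Euclidean or spectral, and $\nabla h$ is the Jacobian of a vector function $h$. The normal cone of a closed convex set $\mathcal X$ is $\mathcal N_{\mathcal X}$. Dropping the agent index stacks vectors and the matrices $E_i$, sums the scalar functions $\psi_i$ and $g_i^k$, and arranges $A_i$ and $F_i$ block-diagonally.

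### B. The Problem

Agents $i=1,\dots,N$, with neighborhoods $\mathcal N_i\ni i$, seek to solve

$$
\min\ \sum_i\Big[f_i(x_i)+\phi_i(\{x_j\}_{j\in\mathcal N_i})\Big]\quad\text{s.t.}\quad h_i(\{x_j\}_{j\in\mathcal N_i})=0,\ \ x_i\in\mathcal X_i .\tag{1}
$$

The sets $\mathcal X_i$ are nonempty, compact and convex, and $\mathcal X=\prod_i\mathcal X_i$. All functions are continuously differentiable, as in assumptions (A1)–(A3) of [1]. We keep the assumption labels of that paper.

### C. Problem Reformulation

Following [1], agent $i$ holds $\bar X_i=(X_i,Y_i)$, where $X_i$ copies the variables of its neighborhood and $Y_i$ is a slack. Let $A_i\bar X_i=X_i+Y_i$, and let $E_iZ$ select the corresponding blocks of a consensus vector $Z$. We regard $f_i,\phi_i,h_i$ as functions of $\bar X_i$ that do not depend on $Y_i$. Then (1) is equivalent to

$$
\min\ \sum_i(f_i+\phi_i)(\bar X_i)\quad\text{s.t.}\quad h(\bar X)=0,\ \ A\bar X=EZ,\ \ Y=0,\ \ Z\in\mathcal X.\tag{2}
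$$

For weights $M_i>0$, put $\psi_i=f_i+\phi_i+M_i\|Y_i\|^2$. PLDM is applied to the relaxation

$$
\min\ \sum_i\psi_i(\bar X_i)\quad\text{s.t.}\quad h(\bar X)=0,\ \ A\bar X=EZ,\ \ Z\in\mathcal X.\tag{3}
$$

These are problems (4) and (5) of [1]. Fix $\eta>0$ and define

$$
\mathcal X^\eta=\Big\{X:\sum_i\|h_i(X_i)\|\le\eta\Big\},\qquad F_i(\bar X_i)=\begin{pmatrix}\nabla h_i(\bar X_i)\\ A_i\end{pmatrix}.
$$

**(A5)** The set $\mathcal X^\eta$ is bounded. There is $\theta>0$ such that $\|F_i(\bar X_i)^Tv\|\ge\theta\|v\|$ for all $i$ and $v$ whenever $X\in\mathcal X^\eta$.

## III. Proximal Linearization-Based Decentralized Method

For $W=(\bar X,Z,\lambda,\mu)$, the AL of (3) is

$$
\mathbb L_\rho(W)=\psi(\bar X)+\langle\lambda,h(\bar X)\rangle+\frac\rho2\|h(\bar X)\|^2+\langle\mu,A\bar X-EZ\rangle+\frac\rho2\|A\bar X-EZ\|^2.\tag{4}
$$

At iteration $k$, the share of agent $i$ consists of

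$$
\begin{aligned}
g_i^k(U)&=\psi_i(U)+\langle\lambda_i^k,h_i(U)\rangle+\tfrac{\rho_k}2\|h_i(U)\|^2,\\
q_i^k(U)&=\langle\mu_i^k,A_iU-E_iZ^{k+1}\rangle+\tfrac{\rho_k}2\|A_iU-E_iZ^{k+1}\|^2.
\end{aligned}
$$

The method linearizes $g_i^k$ and retains the convex quadratic $q_i^k$. We abbreviate

$$
d_i^k=\bar X_i^{k+1}-\bar X_i^k,\qquad h_i^k=h_i(\bar X_i^k),\qquad a_i^k=A_i\bar X_i^k-E_iZ^k .
$$

**Algorithm 1 (PLDM [1]).** Choose $W^0$ and $\rho_0,\delta>0$. For $k=0,1,\dots$:

1. *Consensus update:* $Z^{k+1}=\arg\min_{Z\in\mathcal X}\mathbb L_{\rho_k}(\bar X^k,Z,\lambda^k,\mu^k)$.
2. *Primal update,* with step-size parameters $c_i^k>0$:
$$\bar X_i^{k+1}=\arg\min_U\Big\{\langle\nabla g_i^k(\bar X_i^k),U\rangle+q_i^k(U)+\tfrac{c_i^k}2\|U-\bar X_i^k\|^2\Big\}.$$
3. *Dual update:* $\lambda^{k+1}=\lambda^k+\rho_kh^{k+1}$ and $\mu^{k+1}=\mu^k+\rho_ka^{k+1}$.
4. *Adaptive step:* $\rho_{k+1}=\rho_k+\delta$ if $X^{k+1}\notin\mathcal X^\eta$, and $\rho_{k+1}=\rho_k$ otherwise.

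The adaptive step follows the text and proofs of [1]. The pseudocode there prints the test in reverse. We analyze the infinite sequence, without a stopping test.

## IV. Performance and Convergence Analysis of PLDM

### A. Definitions and Lemmas

**Lemma 1 (Descent lemma).** *If $\nabla g$ is $L$-Lipschitz on the segment $[u,u+d]$, then $g(u+d)\le g(u)+\langle\nabla g(u),d\rangle+\frac L2\|d\|^2$.*

This standard fact follows by integrating $\langle\nabla g(u+td)-\nabla g(u),d\rangle\le Lt\|d\|^2$ over $t\in[0,1]$.

**Definition 1 (Critical point).** Let $s_i(W)=\nabla\psi_i(\bar X_i)+\nabla h_i(\bar X_i)^T\lambda_i+A_i^T\mu_i$. For $Z\in\mathcal X$, define

$$
\mathcal R(W)=\|s(W)\|+\operatorname{dist}\big(E^T\mu,\mathcal N_{\mathcal X}(Z)\big)+\|h(\bar X)\|+\|A\bar X-EZ\|.
$$

The point $W$ is *critical* for (3) if $\mathcal R(W)=0$, that is, if the KKT conditions hold. A point is *$\epsilon$-critical* for a problem if each of its KKT conditions holds up to an error $\epsilon$.

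As in [1], we assume bounded multipliers.

**(A6)** $\|\lambda_i^k\|\le M_{\lambda_i}$ and $\|\mu_i^k\|\le M_{\mu_i}$ for all $i$ and $k$.

### B. PLDM Convergence

The first observation goes back to [7]. It identifies the penalty that enters the step-size condition.

**Proposition 1.** *Under (A6), there are $\underline k\ge1$ and $\rho>0$ such that $X^k\in\mathcal X^\eta$ and $\rho_k=\rho$ for all $k\ge\underline k$.*

*Proof:* See Appendix A.

Let $L_i>0$ be a smoothness constant of $g_i^k$ along the steps. This means that, for $k\ge\underline k$,

$$
\|\nabla g_i^k(\bar X_i^{k+1})-\nabla g_i^k(\bar X_i^k)\|\le L_i\|d_i^k\|,\tag{5a}
$$

$$
g_i^k(\bar X_i^{k+1})-g_i^k(\bar X_i^k)\le\langle\nabla g_i^k(\bar X_i^k),d_i^k\rangle+\tfrac{L_i}2\|d_i^k\|^2.\tag{5b}
$$

By Lemma 1, any Lipschitz constant of $\nabla g_i^k$ on the segments $[\bar X_i^k,\bar X_i^{k+1}]$ qualifies.

**Remark 1.** This constant is called $L_{g_i}$ in [1], and (5) is how Propositions 3 and 4 there use it. However, its formula in [1, Proposition 2] is derived from the size of the gradient rather than from its variation. With that formula the theorem is false (Section V).

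*Condition (a)* of [1] asks for numbers $\beta_k$ such that, for all $i$ and $k\ge\underline k$,

$$
\frac{c_i^k-L_i}2-\frac{2(c_i^k+L_i+\kappa_i)^2}{\rho\theta^2}>\beta_{k+1},\qquad \beta_k>\frac{2(c_i^{k-1}+L_i)^2}{\rho\theta^2}.
$$

Here $\kappa_i=L_{f_i}+L_{\phi_i}+M_{h_i}(M_{\lambda_i}^2+M_{\mu_i}^2)^{1/2}\ge0$, where $L_{f_i},L_{\phi_i},M_{h_i}$ are Lipschitz constants of $f_i,\phi_i,\nabla h_i$. Combining the first inequality at $k$ with the second at $k+1$, and discarding $\kappa_i$, gives the weaker condition

$$
8(c_i^k+L_i)^2\le\rho\theta^2(c_i^k-L_i).\tag{6}
$$

**Theorem 1 (Convergence).** *Assume (A5) and (A6). Let the step-sizes satisfy Condition (a), or merely (6) for all $i$ and $k\ge\underline k$. Then $\{W^k\}$ is bounded and*

$$\sum_{k\ge1}\mathcal R(W^k)^2<\infty .$$

*Every accumulation point is critical for (3), and the distance from $W^k$ to the set of critical points tends to zero.*

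*Proof:* Let $k>\underline k$ and write

$$
s_i^k=s_i(W^k),\qquad t_i^k=(c_i^k+L_i)\|d_i^k\|,\qquad r_i^k=\begin{pmatrix}h_i^k\\ a_i^{k+1}\end{pmatrix}.
$$

The two components of $r_i^k$ are deliberately taken one iteration apart.

*Step 1: the update bounds the residuals.* Since $\nabla q_i^k(\bar X_i^{k+1})=A_i^T\mu_i^{k+1}$, the primal update reads

$$
\nabla g_i^k(\bar X_i^k)+A_i^T\mu_i^{k+1}=-c_i^kd_i^k.\tag{7}
$$

Expanding $\nabla g_i^k$ and $\mu_i^{k+1}=\mu_i^k+\rho a_i^{k+1}$ turns this into

$$
s_i^k+\rho\,F_i(\bar X_i^k)^Tr_i^k=-c_i^kd_i^k.\tag{8}
$$

If the gradient in (7) is evaluated at $\bar X_i^{k+1}$ instead, the left side becomes $s_i^{k+1}$, because $\lambda_i^k+\rho h_i^{k+1}=\lambda_i^{k+1}$. Thus (5a) gives the first bound below, which also holds for $k=\underline k$. The second then follows from (8) and (A5):

$$
\|s_i^{k+1}\|\le t_i^k,\qquad \rho\theta\|r_i^k\|\le t_i^k+t_i^{k-1}.\tag{9}
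$$

*Step 2: one pass through the variables.* Let $\ell_k=\mathbb L_\rho(\bar X^k,Z^k,\lambda^{k-1},\mu^k)$. To reach $\ell_{k+1}$, update $\lambda$, $Z$, $\bar X$ and $\mu$ in this order.

The change of $\lambda$ adds $\rho\|h^k\|^2$, and the change of $Z$ does not increase the value. By (5b), convexity of $q_i^k$ and (7), the change of $\bar X_i$ adds at most

$$
\langle\nabla g_i^k(\bar X_i^k)+A_i^T\mu_i^{k+1},d_i^k\rangle+\tfrac{L_i}2\|d_i^k\|^2=-\big(c_i^k-\tfrac{L_i}2\big)\|d_i^k\|^2 .
$$

The change of $\mu$ adds $\rho\|a^{k+1}\|^2$. Hence

$$
\ell_{k+1}-\ell_k\le\rho\|r^k\|^2-\sum_i\big(c_i^k-\tfrac{L_i}2\big)\|d_i^k\|^2.\tag{10}
$$

Multiplying by $\rho\theta^2$ and using (9) and (6), we get

$$
\rho\theta^2(\ell_{k+1}-\ell_k)\le\|t^k+t^{k-1}\|^2-8\|t^k\|^2\le2\|t^{k-1}\|^2-6\|t^k\|^2.\tag{11}
$$

*Step 3: summation.* The sequences $X^k\in\mathcal X^\eta$, $Z^k\in\mathcal X$, $\lambda^k$ and $\mu^k$ are bounded. So is $Y^k=(\mu^k-\mu^{k-1})/\rho+EZ^k-X^k$, and therefore so is $\ell_k$. Summing (11) gives $\sum_k\|t^k\|^2<\infty$. By (9) and $L_i\|d_i^k\|\le t_i^k$, the sequences $s^k,h^k,a^k,d^k$ are square-summable.

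The optimality condition of the consensus update is

$$
E^T(\mu^{k+1}-\rho Ad^k)\in\mathcal N_{\mathcal X}(Z^{k+1}).\tag{12}
$$

So the remaining term of $\mathcal R(W^{k+1})$ is at most $\rho\|E^TAd^k\|$, and $\sum_k\mathcal R(W^k)^2<\infty$. Since $s$ and $h$ are continuous and $\mathcal N_{\mathcal X}$ has a closed graph, every accumulation point is critical. Boundedness gives the last assertion. ∎

**Remark 2.** Identity (8) involves the Jacobian at one point only. This is why $\kappa_i$ disappears, together with the estimates that produce it. The weights $\beta_k$ play no role either, and no margin uniform in $k$ is needed in Condition (a).

**Remark 3.** Assumption (A7) of [1], that the AL is bounded below for a fixed penalty and fixed multipliers, was not used. If $\mathcal X^\eta$ is unbounded, (A7) supplies the lower bound on $\ell_k$, because $h^k$, $a^k$ and the multipliers remain bounded. Square-summability and criticality of accumulation points then still hold.

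The next statement is [1, Theorem 2], with its assumption (A4) that the $M_i$ are sufficiently large made quantitative. As in [1], the threshold depends on the run.

**Theorem 2.** *In the setting of Theorem 1, suppose that $M_i\ge M_{\mu_i}/(2\epsilon)$ for all $i$. Then every accumulation point $W^*$ is $\epsilon$-critical for (2).*

*Proof:* Assign the multiplier $2M_iY_i^*$ to the constraint $Y_i=0$. All KKT conditions of (2) then hold exactly, except that constraint. The $Y_i$-component of $s_i(W^*)=0$ is $2M_iY_i^*+\mu_i^*=0$, so $\|Y_i^*\|\le\epsilon$. ∎

### C. Convergence Rate

Rates follow from (11) by the method of Attouch and Bolte [12]. By (11), $\rho\theta^2\ell_k+2\|t^{k-1}\|^2$ is nonincreasing. Thus $\ell_k$ and $\mathbb L_\rho(W^k)=\ell_k+\rho\|h^k\|^2$ have a common limit $\ell^*$. The gap studied in [1] is

$$\Delta^k=\mathbb L_\rho(W^k)+\beta_k\|d^{k-1}\|^2-\ell^* .$$

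Here $\{\beta_k\}$ may be any bounded sequence. Condition (a) makes it bounded, since (6) gives $c_i^k\le\rho\theta^2/8$. Below, $\partial\mathbb L_\rho$ includes the normal cone in the variable $Z$.

**Theorem 3 (Convergence rate).** *In the setting of Theorem 1, let $\vartheta\in(0,1]$. Suppose that each accumulation point has a neighborhood on which, for some $C>0$, the KŁ inequality*

$$(\mathbb L_\rho(W)-\ell^*)^{1-\vartheta}\le C\operatorname{dist}(0,\partial\mathbb L_\rho(W))$$

*holds whenever $Z\in\mathcal X$ and $\mathbb L_\rho(W)>\ell^*$. Then $|\Delta^k|+\mathcal R(W^k)^2$ is $O(\omega^k)$ for some $\omega\in(0,1)$ if $\vartheta\ge\frac12$, and is $O(k^{-1/(1-2\vartheta)})$ if $\vartheta<\frac12$.*

*Proof:* For large $k$, set

$$
T_k=\|t^k\|^2+\|t^{k-1}\|^2+\|t^{k-2}\|^2,\qquad D_k=\rho\theta^2(\ell_k-\ell^*)+4\|t^{k-1}\|^2+\|t^{k-2}\|^2 .
$$

By (11), $D_k-D_{k+1}\ge T_k$. Hence $D_k\downarrow0$ and $T_k\le D_k$. By (9) and (12), $\mathcal R(W^k)^2=O(T_k)$. Consequently $|\Delta^k|+\mathcal R(W^k)^2=O(D_k)$.

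Differentiating (4) gives $\operatorname{dist}(0,\partial\mathbb L_\rho(W^k))=O(\mathcal R(W^k))$. By compactness, finitely many of the given neighborhoods contain a tail of the sequence. Put $p=\max\{1,2-2\vartheta\}$. Since $\ell_k\le\mathbb L_\rho(W^k)$, the KŁ inequality gives $\max\{\ell_k-\ell^*,0\}^p=O(T_k)$. Therefore, for some $C'>1$ and all large $k$,

$$D_k^p\le C'T_k\le C'(D_k-D_{k+1}).$$

For $p=1$ this is geometric decay. For $p>1$, either $D_k$ is eventually zero, or convexity of $u\mapsto u^{1-p}$ yields $D_{k+1}^{1-p}-D_k^{1-p}\ge(p-1)/C'$. Summation finishes the proof. ∎

**Remark 4.** In [1, Theorem 3], the KŁ property is imposed on $\mathbb L_\rho+\beta\|\bar X-U\|^2$. Taking $U=\bar X$ gives the hypothesis above. Varying only $U$ at a critical point shows that this lifted function cannot have $\vartheta>\frac12$, so the finite-termination case listed there does not arise. Theorem 3 gives orders of convergence without Condition (b) of [1]. It does not reproduce the explicit one-step factors printed there.

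### D. Constant Step-Sizes

Condition (a) is restrictive, and so is (6). Since $(c+L)^2\ge8L(c-L)$, both force $L_i\le\rho\theta^2/64$. Yet at a feasible point the penalty $\frac\rho2\|h_i\|^2$ has Hessian $\rho\nabla h_i^T\nabla h_i$, whose norm is at least $\rho\theta^2$. The steps must therefore avoid this curvature, or the other terms of $g_i^k$ must cancel it. For constant step-sizes, squaring (8) removes the restriction.

Suppose that, for $X$ in the convex hull of $\mathcal X^\eta$, the maps $\nabla\psi$ and $\nabla h$ are Lipschitz with constants $M_\psi$ and $M_h$, and $\|\nabla h\|\le L_h$. Put $\Lambda=\sup_k\|\lambda^k\|$ and $K=M_\psi+3\Lambda M_h$.

**Proposition 2.** *Assume also (A5), (A6) and $c_i^k=c\ge K+\rho L_h^2$ for all $i$ and $k\ge\underline k$. Then there are $Q_k\ge0$ such that, for $k>\underline k$,*

$$\ell_{k+1}-\ell_k\le\rho\|r^k\|^2-\tfrac c2\|d^k\|^2,\tag{13}$$

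$$\rho^2\theta^2\|r^k\|^2\le Q_k-Q_{k+1}+4cK\|d^k\|^2.\tag{14}$$

*Proof:* See Appendix B.

**Theorem 4.** *Under the hypotheses of Proposition 2, the conclusions of Theorem 1 hold whenever $\rho\theta^2>8K$.*

*Proof:* The iterates and $\ell_k$ are bounded as in Step 3. By (13) and (14), $\ell_k+Q_k/(\rho\theta^2)$ decreases at each iteration by at least $c\big(\frac12-\frac{4K}{\rho\theta^2}\big)\|d^k\|^2$. Hence $d^k$ is square-summable. So are $r^k$, by (14), and $s^k$, by (8). We conclude with (12) as before. ∎

There is now no upper bound on $c$. Like Condition (a), the requirement on $\rho$ involves the multiplier bound.

## V. A Numerical Example

This exact example justifies Remark 1. The formula printed in [1, Proposition 2] is

$$L_{g_i}=\max\{L_{f_i}+L_{\phi_i}+M_{\lambda_i}L_{h_i}+\rho C_{h_i},\ 2M_i\},$$

where $L_{h_i}$ is a Lipschitz constant of $h_i$, and $C_{h_i}$ bounds $\|\nabla h_i^Th_i\|$ on $\mathcal X^\eta$.

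Take one agent with a scalar variable and $f=\phi=0$. Let $\tau=10^{-8}$, $\xi=10003\tau$ and

$$
h(X)=\frac{X^2-\xi^2}{2\xi},\qquad \mathcal X=[-2\xi,2\xi],\qquad \eta=\xi/8 .
$$

On $\mathcal X^\eta$ we have $(h')^2\ge\frac34$. This gives $FF^T\succeq\frac14I$, so (A5) holds with $\theta=\frac12$. The AL is bounded below for fixed multipliers. For an arbitrary weight $M>0$, choose $\rho_0=\rho=10^4M$ and $c^k=4M$, and consider

$$
\bar X^k=(-1)^k(\xi,-10^4\tau),\quad Z^k=-9(-1)^k\tau,\quad \lambda^k=6\rho\tau+8M\xi,\quad \mu^k=6(-1)^k\rho\tau .
$$

This sequence is a run of Algorithm 1:

- Since $h^k=0$, both $\lambda^k$ and the penalty stay constant.
- The consensus update is $Z^{k+1}=A\bar X^k+\mu^k/\rho=9(-1)^k\tau\in\mathcal X$.
- We have $a^k=12(-1)^k\tau$, so $\mu^{k+1}=\mu^k+\rho a^{k+1}$.
- Both sides of (7) equal $(-1)^k(8M\xi,-8\rho\tau)$.

Admissible constants are $L_h=2$ and $M_h=1/\xi$ on $\mathcal X$, together with $C_h=\xi/4$, $M_\lambda=14M\xi$ and $M_\mu=6M\xi$. The printed formula gives $L_g=\max\{2528M\xi,2M\}=2M$, and $\kappa<16M$. With this value, Condition (a) holds for $\beta_k=M/2$, because

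$$
M-\frac{8(22M)^2}{10^4M}>\frac M2>\frac{8(6M)^2}{10^4M}.
$$

Nevertheless $|a^k|=12\tau$ for all $k$, so neither accumulation point is feasible for (3), however large $M$ is. The printed constant violates (5a) on this run.

## VI. Conclusion

Reading the two residuals of PLDM one iteration apart turns its primal update into identity (8). That identity and one summation prove the main theorem of [1], with the necessary correction of its smoothness constant and under a weaker step-size condition. The square of the same identity covers large constant step-size parameters. Boundedness of the multipliers remains an assumption, as it is in [1].

## Appendix A: Proof of Proposition 1

If $X^{k+1}\notin\mathcal X^\eta$, the dual update gives

$$\rho_k\eta<\sum_i\|\lambda_i^{k+1}-\lambda_i^k\|\le2\sum_iM_{\lambda_i}.$$

Each such index raises the nondecreasing sequence $\rho_k$ by $\delta$, so there are only finitely many of them. ∎

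## Appendix B: Proof of Proposition 2

Fix $k>\underline k$. Write $d=d^k$ and $J_k=\nabla h(\bar X^k)$, and set

$$
J=\int_0^1\nabla h(\bar X^k+\sigma d)\,\mathrm d\sigma,\qquad u=h^{k+1}-h^k=Jd,\qquad \hat\lambda=\lambda^k+\rho h^k .
$$

Both $\|J-J_k\|$ and $\|J-J_{k+1}\|$ are at most $M_h\|d\|/2$. The dual update gives $\rho\|h^k\|\le2\Lambda$ and $\|\hat\lambda\|\le3\Lambda$. Expanding the penalty,

$$
\begin{aligned}
&g^k(\bar X^{k+1})-g^k(\bar X^k)-\langle\nabla g^k(\bar X^k),d\rangle\\
&\qquad\le\tfrac{M_\psi}2\|d\|^2+\langle\hat\lambda,(J-J_k)d\rangle+\tfrac\rho2\|u\|^2\le\tfrac c2\|d\|^2 .
\end{aligned}
$$

Using this in place of (5b) in Step 2 proves (13).

Next, (7) and $\lambda^{k+1}-\hat\lambda=\rho Jd$ give $s^{k+1}=e-Bd$, where $B=cI-\rho J^TJ$ and

$$
e=\nabla\psi(\bar X^{k+1})-\nabla\psi(\bar X^k)+(J_{k+1}-J)^T\lambda^{k+1}+(J-J_k)^T\hat\lambda .
$$

We have $\|e\|\le K\|d\|$ and $K\le c$. Also $0\preceq B\preceq cI$, so $B^2\preceq cB$. Hence

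$$
\|s^{k+1}\|^2\le c^2\|d\|^2-c\rho\|u\|^2+3cK\|d\|^2.\tag{15}
$$

On the other hand, solving (8) for $s^k$, squaring and using (A5) gives

$$
\|s^k\|^2\ge c^2\|d\|^2+2c\rho\langle h^k,J_kd\rangle+2c\rho\langle a^{k+1},Ad\rangle+\rho^2\theta^2\|r^k\|^2.\tag{16}
$$

In the first cross term, replacing $J_kd$ by $u$ yields

$$
2\rho\langle h^k,J_kd\rangle\ge\rho\big(\|h^{k+1}\|^2-\|h^k\|^2-\|u\|^2\big)-K\|d\|^2.\tag{17}
$$

For the second we use monotonicity, in the manner of [4], [5]. Put $b^k=A\bar X^k-EZ^{k+1}=a^{k+1}-Ad^k$ and $v=b^{k+1}-b^k$. By (12), $E^T(\mu^k+\rho b^k)\in\mathcal N_{\mathcal X}(Z^{k+1})$, and the same holds with $k+1$ in place of $k$. Since $E(Z^{k+2}-Z^{k+1})=Ad-v$, monotonicity of the normal cone gives $\langle a^{k+1}+v,Ad-v\rangle\ge0$. Thus

$$
2\langle a^{k+1},Ad\rangle\ge2\langle v,b^{k+1}\rangle\ge\|b^{k+1}\|^2-\|b^k\|^2.\tag{18}
$$

Insert (17) and (18) in (16), and subtract (15). The terms $c^2\|d\|^2$ and $c\rho\|u\|^2$ cancel, leaving (14) with

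$$Q_k=\|s^k\|^2+c\rho\big(\|h^k\|^2+\|b^k\|^2\big).$$

∎
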